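# Scheduled Restart Momentum Changes Which Minima Stochastic Gradient Descent Prefers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled restart SGD (SRSGD) uses Nesterov's increasing momentum and resets it every $F$ iterations. It has been reported to generalize better than SGD with constant momentum, yet existing theory suggests that momentum does not affect the choice of a minimum at small step sizes. We prove that restarting does affect this choice. Under small isotropic Gaussian noise, the time needed to leave a well of depth $h$ is exponential in an *effective depth*. At small step sizes, this depth is $h$ for every constant momentum. For SRSGD with large $F$, it is $\frac{105}{128}h$ in every wide well, and $\frac{7+2/\alpha}{16}h$ in a narrow well with growth exponent $\alpha$. Hence SRSGD can stay exponentially longer in a flat minimum than in a deeper sharp one. The same effect can drive the iterates uphill: on a smooth coercive function, arbitrarily small unbiased noise makes the loss of SRSGD grow linearly, almost surely. All results are proved for the discrete algorithm.

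## 1 Introduction

Neural networks are trained by minimizing a nonconvex loss $f:\mathbb R^d\to\mathbb R$ with noisy gradients. Stochastic gradient descent (SGD) with momentum performs the update

$$
w^k=v^k+\beta_k(v^k-v^{k-1}),\qquad v^{k+1}=w^k-s\big(\nabla f(w^k)-u^k\big), \tag{1}
$$

where $s>0$ is the step size, $u^k$ is the gradient noise, and $v^{-1}=v^0$. The usual choice is a constant $\beta_k\equiv\mu\in[0,1)$. Wang et al. [1] instead restart Nesterov's increasing momentum [2] on a schedule. Up to a shift of the index, their SRSGD with restart frequency $F$ uses

$$
\beta_k=\frac{k\bmod F}{(k\bmod F)+3}. \tag{2}
$$

They observed lower test errors as well as faster training, which suggests that SRSGD ends up in different minima. Their convergence theorem bounds the gradient norm, so it cannot distinguish one minimum from another.

Later work on constant momentum points the other way. At small step sizes, it behaves like plain SGD with a rescaled step [3], and a diffusion analysis finds that it does not change the selection of flat minima [4]. This leads to the following question:

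*Does restarting the momentum change which minima SGD prefers?*

**Contributions.** We show that it does, and we compute by how much. We use isotropic Gaussian noise, as in the quadratic experiments of [1], so that the noise carries no information about curvature.

- *In wide wells, only the depth matters.* For large $F$, SRSGD multiplies every depth by $105/128$.
- *In narrow wells, the shape matters.* The factor becomes $(7+2/\alpha)/16$ for growth exponent $\alpha$. It is $1/2$ for quadratics and can be arbitrarily large for funnels.
- *No constant momentum reproduces this at small step sizes.* Its factor tends to $1$ in every well, uniformly in $\mu$.
- *SRSGD can climb forever.* On a smooth coercive function, its loss tends to $+\infty$ at a linear rate for every sufficiently small positive noise level.

**Organization.** Section 2 reviews escape times, and Section 3 states the results. Section 4 works out examples, and Section 5 discusses related work. All proofs are in the appendix.

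**Notation.** We write $\|\cdot\|$ for the Euclidean norm. The function $f$ is always $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. A *cycle* consists of the $F$ iterations between two restarts, and the iterates $v^{nF}$ are the *restart points*. For constant momentum, a cycle is one iteration.

## 2 Review: Escape from a Well

### 2.1 Effective Step Size

We compare methods by their *effective step size* $\eta$, the long-run distance moved per iteration under a constant unit gradient. Under such a gradient, step $j=0,\dots,F-1$ of an SRSGD cycle has length $s(j+4)/4$. Thus

$$
\eta=\frac{s}{1-\mu}\quad\text{for constant momentum},\qquad \eta=\frac{s(F+7)}8\quad\text{for SRSGD}.
$$

Constant momentum includes the heavy-ball (HB) method, which evaluates the gradient in (1) at $v^k$. We assume $\eta L\le 1/12$ throughout.

### 2.2 Effective Depth

Let $f(0)=0$ and $h>0$, and let $D$ be the connected component of $\{f\le h\}$ containing $0$. We call $D$ a *well of depth $h$* if it is compact and $0$ is its only critical point. Then $f>0$ on $D\setminus\{0\}$ and $f=h$ on $\partial D$.

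Let the $u^k$ be independent $\mathcal N(0,\sigma^2 I_d)$ vectors, start at $v^0=0$, and put $T=\min\{k:v^k\notin D\}$. A *control* is a finite deterministic sequence substituted for the noise. Its *cost*, and the *effective depth* of the well, are

$$
J(u)=\frac\eta4\sum_k\|u^k\|^2,\qquad h_{\rm eff}=\inf\{J(u): u\text{ drives (1) from }0\text{ out of }D\}.
$$

**Proposition 1.** *For both methods, as $\sigma\to0$,*

$$
\tfrac12\eta\sigma^2\log T\to h_{\rm eff}\ \text{ in probability},\qquad \tfrac12\eta\sigma^2\log\mathbb ET\to h_{\rm eff}.
$$

This is a standard consequence of the Freidlin–Wentzell method [5, 6], and Appendix A includes a short proof. Our task is to compute $h_{\rm eff}$.

## 3 Which Minima Does SRSGD Prefer?

### 3.1 Constant Momentum Sees Only the Depth

Our baseline is a discrete form of Kramers' exponent [7], proved in Appendix A.

**Theorem 1.** *For every well and every constant momentum $\mu\in[0,1)$,*

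$$
1-2\eta L\le\frac{h_{\rm eff}}h\le\frac{(1+\eta L)^2}{1-2\eta L}.
$$

### 3.2 SRSGD in Wide Wells

SRSGD has a second dimensionless parameter, $\Lambda=F\sqrt{sL}$. We call a well *wide* when $\Lambda$ is small and *narrow* when $\Lambda$ is large. Replacing $f(x)$ by $f(x/c)$ and $s$ by $c^2s$ leaves $h_{\rm eff}$ unchanged, so narrowing a well is equivalent to increasing $s$. Since $\Lambda^2$ is of order $F\eta L$, both regimes occur while $\eta L\ll1$.

Define

$$
G_j=\frac{j+3}2\left(1-\frac{(j+1)(j+2)}{(F+1)(F+2)}\right),\qquad c_F=\frac{\big(\sum_{j=0}^{F-1}G_j\big)^2}{F\sum_{j=0}^{F-1}G_j^2}.
$$

**Theorem 2.** *There are absolute constants $C,\Lambda_0>0$ such that, in every well with $\Lambda\le\Lambda_0$, SRSGD satisfies*

$$
\left|\frac{h_{\rm eff}}h-c_F\right|\le C\Lambda.
$$

*Moreover, $c_F\to105/128$ as $F\to\infty$.*

In a wide well, a cycle acts like one SGD step in which the $j$-th gradient has weight $G_j$. Unequal weights increase the variance by the factor $1/c_F$. The proof is in Appendix B.

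### 3.3 SRSGD in Narrow Wells

**Theorem 3.** *Fix $f$ and a well $D$ of depth $h$. Suppose that, for some $\alpha_1,\alpha_2>0$ and $\nu\ge0$,*

$$
\alpha_1f(x)\le\langle x,\nabla f(x)\rangle\le\alpha_2\big(f(x)+\nu h\big)\qquad(x\in D). \tag{3}
$$

*Then, as $sF\to0$ and $sF^2\to\infty$, SRSGD satisfies*

$$
\frac{7+2/\alpha_2}{16}\,(1-7\sqrt\nu)-o(1)\ \le\ \frac{h_{\rm eff}}h\ \le\ \frac{7+2/\alpha_1}{16}+o(1).
$$

*In particular, if $f$ is positively homogeneous of degree $\alpha$ on $D$, then $h_{\rm eff}/h\to(7+2/\alpha)/16$.*

The theorem holds in every dimension and needs neither convexity nor radial symmetry. The slack $\nu$ allows wells with $\alpha<2$ to be smoothed at the bottom.

In a narrow well, the iterate oscillates many times per cycle. Friction acts on the kinetic energy, whose share of the total energy depends on $\alpha$. For constant friction, this share affects only the speed of convergence to equilibrium. In SRSGD the friction $1-\beta_k$ keeps changing, so that speed enters the exponent. The proof is in Appendix C.

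### 3.4 SRSGD Can Climb Forever

Because SRSGD weighs barriers by their shape, it can find it easier to move to a worse minimum than to return.

**Theorem 4.** *There is a coercive $f:\mathbb R\to\mathbb R$, with bounded and Lipschitz derivative, that has the following property. For every sufficiently large $F$ and $s=F^{-2}$, there is $\sigma_0>0$ such that SRSGD satisfies*

$$
\liminf_{k\to\infty}\frac{f(v^k)}k>0\quad\text{almost surely}
$$

*for every $0<\sigma<\sigma_0$ and every initial point. For $\sigma=0$, it satisfies $f(v^k)\le f(v^0)$ and $f'(v^k)\to0$.*

Moving away from the origin, the function alternates gentle descents of height $1$ with cliffs of height $H>1$. Jumping onto a cliff from a run-up costs SRSGD about $7H/16$. Going back over a gentle slope costs it about $105/128$. The iterates therefore drift uphill whenever $H<15/8$. Appendix D gives the proof.

**Remark 1.** Here $\eta L\to0$ as $F\to\infty$, so the divergence is not caused by a large step size. By the proof of Theorem 1, constant momentum pays about $H$ and $1$ to climb the same two barriers, which is the opposite order. Theorem 4 does not contradict the gradient bound in [1, Theorem 2], which assumes that the expected loss eventually decreases.

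## 4 Case Studies

### 4.1 Quadratic Functions

Consider two wells $f_i(x)=\lambda_i\|x\|^2/2$ of depths $h_i$, where

$$
\lambda_1=\frac1{sF^{3/2}},\qquad\lambda_2=\frac1{sF^3},\qquad h_2<h_1<\frac{105}{64}h_2.
$$

The first well is sharper and deeper. By Theorem 1, every constant momentum method with sufficiently small $\eta\lambda_1$ stays exponentially longer in it. For large $F$, this includes all such methods with the same $\eta$ as SRSGD.

For SRSGD, the effective depths tend to $h_1/2$ and $105h_2/128$ as $F\to\infty$. The second is larger, so *SRSGD stays exponentially longer in the shallower, flatter well*.

Constant momentum can react to curvature at leading order only when that curvature is at least of order $1/\eta$. SRSGD already reacts at curvature of order $1/(F\eta)$.

### 4.2 Convex Wells and Funnels

If $f$ is convex, then (3) holds with $\alpha_1=1$. It also holds with arbitrarily large $\alpha_2$ and $\nu=O(1/\alpha_2)$. In the narrow limit, every convex well therefore satisfies

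$$
\tfrac7{16}-o(1)\le h_{\rm eff}/h\le\tfrac9{16}+o(1).
$$

For $0<\alpha<2$, the funnel $f(x)=(\delta^2+\|x\|^2)^{\alpha/2}-\delta^\alpha$ satisfies (3) with $\alpha_1=\alpha_2=\alpha$ and $\nu=\delta^\alpha/h$. Choosing $\alpha$ small and then $\delta$ small makes $h_{\rm eff}/h$ arbitrarily large. Thus SRSGD does not simply avoid sharpness: *a narrow funnel can hold it longer than a wide well of any prescribed depth*.

## 5 Additional Related Work

Restarts have mainly been studied as a way to accelerate convergence, with exact gradients [8] and with stochastic ones [9]. The continuous-time model of Nesterov's method is due to Su, Boyd and Candès [10]. For that model without noise, the left inequality in (3) and the exponent $2\alpha/(\alpha+2)$ used in Appendix C appear in Aujol, Dossal and Rondepierre [11].

Azizian et al. [12] describe the long-run distribution of plain SGD by large deviations. Xie, Sato and Sugiyama [13] derive a preference for flat minima from noise whose covariance depends on the Hessian. In our results, the preference comes from the momentum schedule alone. Li [14] reports first-exit experiments that include velocity resets.

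In physics, Olsen and Löwen [15] study diffusion under random velocity resets. Temperature modulation is known to produce directed motion in periodic potentials [16, 17], and Theorem 4 adapts this ratchet idea. Time reversal and the virial identity, both used below, are also classical. To our knowledge, the escape exponents of restarted momentum and its uphill drift are new.

## 6 Conclusions

At small step sizes, constant momentum ranks wells by depth, while SRSGD ranks them by depth, width and shape. This can favor flat minima, but it can also trap the method in funnels or drive it uphill. Our results concern isotropic Gaussian noise as $\sigma\to0$, and they make no claim about test error. Three directions remain: 1) state-dependent mini-batch noise, 2) the effective depth at intermediate $\Lambda$, and 3) the design of restart schedules that favor a prescribed shape.

## Appendix A. Escape Times and Constant Momentum

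### A.1 Preliminaries

Put $p^k=(v^k-v^{k-1})/\sqrt s$. All our schemes have the form

$$
p^{k+1}=\beta_kp^k+\sqrt s\,(u^k-g^k),\qquad v^{k+1}=v^k+\sqrt s\,p^{k+1}, \tag{4}
$$

where $g^k$ is $\nabla f(w^k)$ or $\nabla f(v^k)$. In either case, $\|g^k-\nabla f(v^k)\|\le L\sqrt s\|p^k\|$. The assumption $\eta L\le1/12$ gives $0\le\beta_k\le1-4sL$.

Every finite path is produced by exactly one control, found by solving (4) for $u^k$. The path and the control depend continuously on each other. Consequently, to bound $h_{\rm eff}$ from above, it suffices to reach $\partial D$. Also, a state $(v^k,v^{k-1})$ near $(0,0)$ can be reached from $0$, at the start of a cycle, at a cost that tends to zero with the state.

Define

$$
E_k=f(v^k)+\tfrac12\|p^k\|^2,\qquad W_k=\langle v^k,p^k\rangle,\qquad Q_k=\|p^k\|^2+\|p^{k+1}\|^2.
$$

**Lemma 1.** *Consider (4) with $0\le\beta_k\le1-4sL$.*

*(a) There is $r_k$ with $|r_k|\le sLQ_k$ such that*

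$$
E_{k+1}-E_k=-\frac{1-\beta_k}2Q_k-\frac{\beta_k}2\|p^{k+1}-p^k\|^2+\sqrt s\langle u^k,p^{k+1}\rangle+r_k.
$$

*(b) The following virial identity holds:*

$$
\|p^{k+1}\|^2-\langle v^k,g^k\rangle=\frac{W_{k+1}-\beta_kW_k}{\sqrt s}-\langle v^k,u^k\rangle.
$$

*(c) On the segment $[v^k,v^{k+1}]$, we have $f\le\max\{f(v^k),\,f(v^{k+1})+sL\|p^{k+1}\|^2\}$. In particular, $v^k\in D$ and $E_{k+1}\le h$ imply $v^{k+1}\in D$.*

*(d) If $u=0$, then $E_k$ is nonincreasing, and along a bounded trajectory $p^k\to0$ and $\nabla f(v^k)\to0$.*

*(e) If $x\in D$, then $x^+=x-\nabla f(x)/L\in D$, and $\|\nabla f(x)\|^2\le2L(f(x)-f(x^+))\le2Lh$.*

*Proof.* Let $r_k=f(v^{k+1})-f(v^k)-\sqrt s\langle g^k,p^{k+1}\rangle$. Smoothness gives

$$
|r_k|\le sL\big(\tfrac12\|p^{k+1}\|^2+\|p^k\|\|p^{k+1}\|\big)\le sLQ_k.
$$

Substituting $\sqrt s\,g^k=\beta_kp^k-p^{k+1}+\sqrt s\,u^k$ proves (a). For (b), use (4) in $W_{k+1}=\langle v^k,p^{k+1}\rangle+\sqrt s\|p^{k+1}\|^2$.

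Part (c) follows from

$$
f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\tfrac L2t(1-t)\|x-y\|^2.
$$

If $u=0$, then (a) gives $E_{k+1}-E_k\le-sLQ_k$, which together with (4) proves (d). Finally, the descent lemma gives $f\le f(x)$ on $[x,x^+]$, so this segment lies in $D$, and (e) follows. ∎

### A.2 Proof of Proposition 1

Put $\varepsilon=\eta\sigma^2/2$. A fixed number of noise vectors has joint density proportional to $e^{-J/\varepsilon}$. Hence, for fixed $0<c'<c$ and all small $\varepsilon$:

- **(G1)** $\mathbb E[(1+\sqrt J)\mathbf 1_{J\ge c}]\le e^{-c'/\varepsilon}$.
- **(G2)** A fixed open set containing a control of cost less than $c$ has probability at least $e^{-c/\varepsilon}$.

Before time $T$, the state $(v^k,v^{k-1})$ lies in the compact set $D\times D$. From any such state, the zero control either leaves $D$ or converges to $(0,0)$, by Lemma 1(d). Fix a small $\delta>0$.

*Upper bound.* From any state in $D\times D$ at the start of a cycle, we can leave $D$ at cost less than $h_{\rm eff}+\delta$: wait, and then apply a nearly optimal control. Leaving $D$ is an open condition. By compactness and (G2), the probability of leaving within a fixed number of cycles is at least $e^{-(h_{\rm eff}+\delta)/\varepsilon}$, uniformly in the state. Thus $\mathbb ET=O(e^{(h_{\rm eff}+\delta)/\varepsilon})$.

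*Lower bound.* Choose an open neighborhood $U$ of $(0,0)$ whose states can be reached at the start of a cycle at cost less than $\delta$. Leaving $D$ from such a state costs at least $h_{\rm eff}-\delta$.

By compactness, there are $N_0,c_0>0$ such that staying in $D$ for $N_0$ cycles, without visiting $U$ at the start of a cycle, costs at least $c_0$. It follows that, for some fixed $N$, the event $T=k$ forces the last $\min(k,N)$ noise vectors to cost at least $h_{\rm eff}-\delta$. Indeed, this window contains either a visit to $U$ or $\lceil h_{\rm eff}/c_0\rceil$ disjoint blocks of cost at least $c_0$.

By (G1) and a union bound, $\mathbb P(T\le e^{(h_{\rm eff}-3\delta)/\varepsilon})\to0$. Together with Markov's inequality, the two bounds prove both claims. ∎

### A.3 Proof of Theorem 1

**Lemma 2 (time reversal).** *Let $y^{-1}=y^0\in\partial D$, and consider the noise-free HB run*

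$$
y^{k+1}=y^k+(1-\gamma_k)(y^k-y^{k-1})-s\nabla f(y^k),\qquad 4sL\le\gamma_k\le1.
$$

*Denote its velocities and energies by $\bar p^k$ and $\bar E_k$. The run stays in $D$. The control that makes (4), with current momentum $\beta$, continue from $y^{k+1},y^k$ to $y^{k-1}$ satisfies*

$$
\sqrt s\,\|u\|\le\gamma_k\|\bar p^k\|+(1-\beta+sL)\|\bar p^{k+1}\|.
$$

*Proof.* The first claim follows from Lemma 1(c,d). Solving (4) for the control gives

$$
\sqrt s\,u=-\gamma_k\bar p^k-(1-\beta)\bar p^{k+1}+\sqrt s\,\big(g-\nabla f(y^k)\big).\qquad∎
$$

*Proof of Theorem 1.* Let $\gamma=1-\mu=s/\eta$. Summing Lemma 1(a) from $v^0=p^0=0$ gives

$$
f(v^n)+sL\|p^n\|^2\le\sum_{k<n}\Big(\sqrt s\langle u^k,p^{k+1}\rangle-(\gamma-2sL)\|p^{k+1}\|^2\Big)\le\frac{J}{1-2\eta L}.
$$

An escaping polygonal path meets $\partial D$. Lemma 1(c) therefore gives the lower bound.

For the upper bound, use Lemma 2 with $\gamma_k=\gamma$. By Lemma 1(a,d), we have $y^k\to0$ and

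$$
\sum_k\big(\|\bar p^k\|^2+\|\bar p^{k+1}\|^2\big)\le\frac{2h}{\gamma-2sL}.
$$

We can join this run far along it at arbitrarily small cost. Following it backward to $\partial D$ then costs at most

$$
\frac\eta{4s}\cdot2(\gamma+sL)^2\cdot\frac{2h}{\gamma-2sL}=\frac{(1+\eta L)^2}{1-2\eta L}\,h.\qquad∎
$$

## Appendix B. Wide Wells

All implied constants in this section are absolute. Index a cycle by $j=0,\dots,F-1$. The term $s(u^j-g^j)$ enters $v^F-v^0$ with coefficient

$$
\sum_{i=j}^{F-1}\prod_{l=j+1}^i\frac l{l+3}=\sum_{i=j}^{F-1}\frac{(j+1)(j+2)(j+3)}{(i+1)(i+2)(i+3)}=G_j.
$$

Its coefficient in each intermediate point $v^i$ or $w^i$ lies in $[0,G_j]$.

Let $A=\sum_jG_j=F(F+7)/8$ and $B=\sum_jG_j^2$. Then $\eta=sA/F$, $c_F=A^2/(FB)$ and $sAL\le\Lambda^2$. Since $G_j\le F$, we have $1/64\le c_F\le1$. Moreover,

$$
\frac B{F^3}\to\frac14\int_0^1t^2(1-t^2)^2\,dt=\frac2{105},
$$

so $c_F\to105/128$.

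Consider a cycle of cost $J$ that starts at $x$. Put $X=\sqrt{sA}\,\|\nabla f(x)\|$, and let $\rho$ be the largest distance from $x$ of its points $v^i,w^i$. The Cauchy–Schwarz inequality gives $s\sum_jG_j\|u^j\|\le2\sqrt{sAJ/c_F}$, and hence

$$
\rho\le sA\max_j\|g^j\|+2\sqrt{sAJ/c_F}. \tag{5}
$$

**Lemma 3.** *If $\Lambda$ is sufficiently small, then $\rho=O(\sqrt{sA}\,(X+\sqrt J))$ and*

$$
f(v^F)-f(x)=-X^2+s\sum_jG_j\langle\nabla f(x),u^j\rangle+O\big(\Lambda^2(X^2+J)\big). \tag{6}
$$

*Consequently,*

$$
f(v^F)-f(x)\le\big(1+O(\Lambda^2)\big)\frac J{c_F}-\Lambda^2X^2. \tag{7}
$$

*Only $L$-smoothness within distance $\rho$ of $x$ is needed.*

*Proof.* Insert $\|g^j-\nabla f(x)\|\le L\rho$ into (5) to bound $\rho$. The same inequality gives

$$
v^F-x=-sA\nabla f(x)+s\sum_jG_ju^j+O(\Lambda^2\rho).
$$

Taylor's formula, with remainder $O(L\rho^2)$, yields (6). The sum in (6) is at most $2X\sqrt{J/c_F}$, so completing the square yields (7). ∎

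*Proof of Theorem 2.* For $x\in D$, Lemma 1(e) gives $X^2\le2\Lambda^2h$. Within distance $\rho$ of $x$, the function therefore rises by at most

$$
\|\nabla f(x)\|\rho+L\rho^2/2=O(\Lambda(h+J)).
$$

Take an escaping control of total cost $J$. Apply this bound to the cycle in which it first escapes, and apply (7) to the earlier cycles. We obtain

$$
h\le(1+O(\Lambda^2))J/c_F+O(\Lambda(h+J)),
$$

so $J\ge(c_F-O(\Lambda))h$.

Conversely, first move to a nonzero restart point at arbitrarily small cost. In each later cycle, use $u^j=2AG_j\nabla f(x)/B$. This costs $c_FX^2$ and, by (6), raises $f$ by $(1+O(\Lambda^2))X^2$. Since $f$ increases, $X$ stays bounded away from zero while the restart points remain in $D$. They must therefore leave $D$. The total increase up to that time is at most $(1+O(\Lambda^2))h$, so $h_{\rm eff}\le(c_F+O(\Lambda^2))h$. ∎

## Appendix C. Narrow Wells

Here $sF\to0$ and $\tau:=F\sqrt s\to\infty$, so $s\to0$ and $F\to\infty$. Implied constants may depend on the well and on fixed auxiliary parameters. We use the rescaled cost

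$$
I=\frac{sF}2\sum_k\|u^k\|^2=\frac{16J}{1+7/F},
$$

and for $i=1,2$ we put

$$
\theta_i=\frac{2\alpha_i}{\alpha_i+2},\qquad S_i=7+\frac2{\alpha_i}=6+\frac2{\theta_i}.
$$

### C.1 The Lower Bound in Theorem 3

We may assume $0<\nu<1/49$. Larger $\nu$ gives a trivial bound, and the case $\nu=0$ follows by letting $\nu\downarrow0$. We show that, far enough along the limit, no control with $I\le S_2h(1-7\sqrt\nu)$ escapes.

**A weight function.** Let $t_0=6\sqrt\nu/S_2<1$. Using $i=1$ for $t\le t_0$ and $i=2$ for $t>t_0$, define

$$
\Theta(t)=\frac t{S_i}+\Big(\frac16-\frac1{S_i}\Big)t_0\Big(\frac{t_0}t\Big)^{3\theta_i},\qquad\phi=\frac1\Theta.
$$

Then $\Theta'=\theta_i(\frac12-3\Theta/t)$ and $\Theta(t_0)=t_0/6$, and $\Theta(t)/t$ is decreasing. Thus $\phi$ increases from $\phi(0+)=0$ up to $t_0$ and decreases afterward. We also have

$$
\frac{\phi^2}2-\frac{3\phi}t=-\frac{\phi'}{\theta_i},\qquad \nu\phi(t_0)=S_2\sqrt\nu,\qquad\Theta(1)\le\frac{1+\sqrt\nu}{S_2}. \tag{8}
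$$

Fix $\delta\in(0,t_0)$ with $\Theta(1)\phi(\delta)\le\nu$. Since $\phi'(t_0)=0$, both $\phi'$ and $\phi'/\alpha_i$ are Lipschitz on $[\delta,1]$.

**Claim.** *If a cycle starts in $D$ with $E_0\le(1-5\sqrt\nu)h$, then $E_n\le h$ throughout the cycle, and $E_F\le(1-5\sqrt\nu)h$.*

By Lemma 1(c) and induction over cycles, the claim rules out escape. All error terms below are uniform in the cycle, the control and $n$.

**Early iterations.** Lemma 1(a) gives

$$
E_{j+1}-E_j\le-\frac{1-\beta_j}4\|p^{j+1}\|^2+\sqrt s\,\|u^j\|\|p^{j+1}\|\le\frac{j+3}3\,s\|u^j\|^2.
$$

For $n\le t_0F$, it follows that

$$
E_n\le E_0+\tfrac23t_0I+o(1)\le(1-\sqrt\nu)h+o(1)<h.
$$

**Late iterations.** Let $t_0F<n\le F$, and suppose that $E_j\le h$ for all $j<n$. The sums below run over $\lceil\delta F\rceil\le j<n$, and $\phi,\phi'$ are evaluated at $t=j/F$.

The points $v^j$ lie in $D$, and $p^j,g^j$ are bounded. By (4),

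$$
\sum\|p^{j+1}-p^j\|^2=O(1/F+sF)=o(1).
$$

In particular, $p^n$, $E_n$ and $W_n$ are bounded. Lemma 1(a) now becomes

$$
E_{j+1}-E_j=-\frac3j\|p^j\|^2+\sqrt s\langle u^j,p^j\rangle+e_j,\qquad\sum|e_j|=o(1).
$$

Multiply by $\phi$, sum by parts, and use

$$
\phi\sqrt s\langle u^j,p^j\rangle\le\frac{sF}2\|u^j\|^2+\frac{\phi^2}{2F}\|p^j\|^2.
$$

By (8) and $1/\theta_i=1/2+1/\alpha_i$, this gives

$$
\phi(n/F)E_n\le\phi(\delta)h+I+\frac1F\sum\phi'\cdot\Big(f(v^j)-\frac{\|p^j\|^2}{\alpha_i}\Big)+o(1). \tag{9}
$$

Next, multiply Lemma 1(b) by $\phi'/(\alpha_iF)$ and sum by parts. The terms involving $W$ contribute $O(1/\tau)$, because $W$ is bounded and $1-\beta_j=O(1/F)$. The control contributes $O(F^{-1}\sum\|u^j\|)=O(1/\tau)$. Hence

$$
\frac1F\sum\frac{\phi'}{\alpha_i}\Big(\|p^j\|^2-\langle v^j,\nabla f(v^j)\rangle\Big)=o(1).
$$

We may therefore replace $\|p^j\|^2$ in (9) by $\langle v^j,\nabla f(v^j)\rangle$. By (3), the resulting summand is nonpositive for $t\le t_0$ and at most $|\phi'|\nu h$ for $t>t_0$. Its total contribution is at most $\nu h\phi(t_0)+o(1)$. Since $\Theta(n/F)\le\Theta(1)$, (8) yields

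$$
E_n\le\nu h+(1+\sqrt\nu)(1-6\sqrt\nu)h+o(1)=(1-5\sqrt\nu-5\nu)h+o(1).
$$

Induction on $n$ proves the claim. ∎

### C.2 The Upper Bound in Theorem 3

Put $n_0=\lceil s^{-1/2}\rceil$, so that $F/n_0\sim\tau$.

**Lemma 4.** *For $x\in D$ and $p\in\mathbb R^d$, SRSGD can be driven from $0$ to position $x$ and velocity $p$, at index $n_0$ of some cycle, with $I\le C\tau(f(x)+\|p\|^2)$ up to an arbitrarily small additive error.*

*Proof.* Consider a block of $n\in[n_0,2n_0]$ iterations inside one cycle. We first show how to go from rest at $y$ to position $y'$ and velocity $p'$. Prescribe the velocities

$$
p^l=a_1(l/n)+a_2(l/n)^2,\qquad p^n=p',\qquad \sqrt s\sum_{l=1}^np^l=y'-y.
$$

Let $R=\|y'-y\|+\|p'\|+\|\nabla f(y)\|$. The two linear conditions give $a_1,a_2=O(R)$. At step $l$ of the block, $1-\beta\le3/(l+3)$, so (4) gives $u^l=O(R)$. The block therefore has $I=O(\tau R^2)$.

Now let $x_0=x$ and $x_{i+1}=x_i-\nabla f(x_i)/L$. By Lemma 1(e), $x_i\to0$ and $\sum_i\|\nabla f(x_i)\|^2\le2Lf(x)$. Divide a large number of whole cycles into blocks as above. Use them to move from rest to rest along $0,x_N,x_{N-1},\dots,x_0$. The first move is arbitrarily cheap for large $N$, and the others cost $O(\tau f(x))$ in total. One more block, of length $n_0$, returns to $x$ with velocity $p$. ∎

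Write $S=S_1$, $\theta=\theta_1$ and $m=(S-3)\theta=2+3\theta$. Run HB from $\partial D$ as in Lemma 2, with

$$
\gamma_k=\frac{S-3}{F-k},\qquad0\le k\le F-n_0.
$$

SRSGD will follow this run backward, visiting $y^k$ at index $F-k$ of its last cycle.

Uniformly in $k$, we have $\gamma_k=o(1)$ and $sL=o(\gamma_k)$. For $a,b>0$ and real $x,y$,

$$
a(x^2+y^2)+b(x-y)^2\ge\Big(a+\frac{ab}{a+b}\Big)\max(x^2,y^2).
$$

Applying this in Lemma 1(a), with $a=\gamma_k/2-sL$ and $b=(1-\gamma_k)/2$, gives

$$
\bar E_k-\bar E_{k+1}\ge(1-o(1))\,\gamma_k\max\big(\|\bar p^k\|^2,\|\bar p^{k+1}\|^2\big). \tag{10}
$$

**Decay of the energy.** Fix $m'\in(2,m)$, and then $q<1$ so close to $1$ that $q^{-m'}-1<m(1-q)$. Fix also $\zeta$ with $1/m'<\zeta<2/(m'+2)$. Put

$$
h_i=hq^{m'i},\qquad k_i=F-\lceil q^iF\rceil,
$$

and let $M$ be the least integer with $q^M\le\tau^{-\zeta}$. Then $k_M<F-n_0$ eventually, and

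$$
\tau h_M\to0,\qquad\tau q^M\sqrt{h_M}\to\infty. \tag{11}
$$

We claim that $\bar E_{k_i}\le h_i$ for all $i\le M$. This holds for $i=0$. Suppose that it holds for some $i<M$ but fails for $i+1$. Then $h_{i+1}<\bar E_k\le h_i$ for $k_i\le k\le k_{i+1}$.

On this range, $|\langle y^k,\bar p^k\rangle|=O(\sqrt{h_i})$ and $\sum\gamma_k=O(1)$. Summing Lemma 1(b) over $k_i\le k<k_{i+1}$ and using (3), we get

$$
\sum\|\bar p^k\|^2\ge\alpha_1\sum f(y^k)-O\big(\sqrt{h_i/s}\big).
$$

Substitute $f(y^k)=\bar E_k-\frac12\|\bar p^k\|^2$. By (11), uniformly in $i<M$,

$$
\sum\|\bar p^k\|^2\ge\theta\sum\bar E_k-O\big(\sqrt{h_i/s}\big)\ge(1-o(1))\,\theta(1-q)q^iF\,h_{i+1}.
$$

By (10), the energy drops over this range by at least $(1-o(1))m(1-q)h_{i+1}$. This exceeds $h_i-h_{i+1}=(q^{-m'}-1)h_{i+1}$, a contradiction. The claim follows, and by monotonicity of the energy,

$$
\bar E_{F-j}\le h\Big(\frac j{qF}\Big)^{m'}+h_M\qquad(n_0\le j\le F). \tag{12}
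$$

**Cost of the reversed run.** By Lemma 4 and (11), SRSGD can join the reversed run at index $n_0$ with $I=o(1)$. By Lemma 2 and (10), following it to $\partial D$ costs

$$
I\le(1+o(1))\frac{S^2}{2(S-3)}\sum_{k=0}^{F-n_0}\frac F{F-k}\,(\bar E_k-\bar E_{k+1}).
$$

By summation by parts, (11) and (12), the last sum is at most

$$
h+\sum_{j=n_0}^{F-1}\frac{F\,\bar E_{F-j}}{j(j+1)}\le h+\frac{hq^{-m'}}{m'-1}+o(1).
$$

Let $q\uparrow1$ and then $m'\uparrow m$. Since $m-1=S\theta/2$, the limiting bound on $I$ is

$$
\frac{S^2}{2(S-3)}\cdot\frac m{m-1}\,h=Sh.
$$

Thus $h_{\rm eff}\le Sh/16+o(1)$. ∎

## Appendix D. Divergence of SRSGD

Fix $1<H<15/8$ and constants $c_\pm$ with

$$
7H/16<c_+<c_-<105/128.
$$

Let $\chi(y)=(1-\cos\pi y)/2$. For small $a>0$ and large $b\ge1/a$, put $P=a+b$. Define an even function $f$ by

$$
f(x)=\begin{cases}-\chi(x/b),&0\le x\le b,\\-1+H\chi((x-b)/a),&b\le x\le P,\end{cases}\qquad f(x+P)=f(x)+H-1\quad(x\ge0).
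$$

Then $f$ is coercive, $f'$ is Lipschitz, and $|f'|\le3/a$. On $[0,\infty)$, the local maxima are the points $iP$ and the local minima are $m_i=iP+b$. We call $[iP,m_i]$ a *slope* and $[m_i,(i+1)P]$ a *cliff*. On slopes, $|f'|\le2/b$ and $|f''|\le5/b^2$.

Let $s=F^{-2}$ and $z_n=v^{nF}$. The claim for $\sigma=0$ is Lemma 1(d). By (5), a cycle of cost $J$ moves the iterate by at most

$$
3/a+16\sqrt J. \tag{13}
$$

Put $R=3/a+16$. We choose $a$ and an auxiliary $\delta>0$ first, then $b$, then $F$, and finally $\sigma$.

A restart discards the velocity. Therefore, by Lemma 1(c,d), the noise-free iteration from a restart point in $(iP,m_i]$ stays in a well around $m_i$ and converges to $m_i$.

### D.1 Moving Up and Moving Back

**Lemma 5.** *If $a$ is small and $F$ is large, a control of cost less than $c_+$ leads from $m_i$ to a restart point in $((i+1)P,m_{i+1})$.*

*Proof.* Let $x(t)$ be $C^1$ and piecewise $C^2$ on $[0,1]$, with $\dot x(0)=0$. Prescribe $v^j=x(j/F)$ during a cycle. The controls are $u^0=F^2(v^1-v^0)+f'(v^0)$ and

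$$
u^j=F^2(v^{j+1}-2v^j+v^{j-1})+\frac{3F^2}{j+3}(v^j-v^{j-1})+f'(w^j)\qquad(j\ge1).
$$

They are bounded uniformly in $F$, because $|\dot x(t)|=O(t)$. By dominated convergence,

$$
J\to\frac1{32}\int_0^1\Big(\ddot x+\frac3t\dot x+f'(x)\Big)^2dt.
$$

Put $V=\sqrt{2(H+a)}$ and $t_1=1-\sqrt a$. We use three moves and compute their limiting costs.

1. *Retreat.* Move left by $Vt_1/5$ over $\lceil1/a\rceil$ cycles, each of the form $x(t)=x(0)-\kappa t^2$ with $\kappa=O(a)$. The total cost is $O(a)$.
2. *Run-up.* In the next cycle, take $x(t)=m_i-\frac{Vt_1}5\big(1-(t/t_1)^5\big)$ on $[0,t_1]$. This reaches $m_i$ with speed $V$. Since $\ddot x+3\dot x/t=7Vt^3/t_1^4$, the cost is $7V^2/(32t_1)+O(a)$.
3. *Jump.* On $[t_1,1]$, follow $\ddot x=-f'(x)$, at cost $O(\sqrt a)$. By conservation of energy, the speed lies in $[\sqrt{2a},V]$ while $x\in[m_i,m_{i+1}]$. The distance covered is thus between $\sqrt2\,a$ and $V\sqrt a<b$, so the path ends inside the next slope.

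The total cost is $7H/16+O(\sqrt a)<c_+$. ∎

For $i\ge1$, define the *gate* $\Gamma_i=[iP+\delta b,\ iP+(1-\delta)b]$.

**Lemma 6.** *For small $\delta$ and large $b$ and $F$, there is an $N$ with the following property. Suppose that consecutive restart points satisfy $|z_1|,\dots,|z_n|\in\Gamma_i$ and $|z_{n+1}|<\min\Gamma_i$. If $|z_0|>\max\Gamma_i$ or $n\ge N$, then the control leading from $z_0$ to $z_{n+1}$ costs at least $c_-$.*

*Proof.* We may assume that the total cost $J$ is at most $1$, so each cycle moves by at most $R$. Take $\delta<1/4$ and $b>R/\delta$. Then no cycle jumps over the gate, and the cycles starting at $z_1,\dots,z_n$ stay on a slope. Apply (7) to these cycles with $\Lambda^2=5/b^2$:

$$
0\le f(z_{n+1})-f(z_1)\le\big(1+O(b^{-2})\big)\frac J{c_F}-\frac{5sA}{b^2}\,n\min_{\Gamma_i}|f'|^2.
$$

The minimum is positive and independent of $i$. This bounds $n$, and we take $N$ larger than that bound.

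In the remaining case, $|z_0|>\max\Gamma_i$, so $|z_1|\ge\max\Gamma_i-\delta b$. Hence $f(z_{n+1})-f(z_1)\ge\chi(1-2\delta)-\chi(\delta)$, which tends to $1$ as $\delta\to0$. Since $c_F\to105/128>c_-$, the displayed inequality gives $J\ge c_-$. ∎

### D.2 Proof of Theorem 4

Cover $[0,\infty)$ by the cells

$$
\mathcal C_0=[0,\max\Gamma_1],\qquad\mathcal C_i=[\min\Gamma_i,\max\Gamma_{i+1}]\quad(i\ge1).
$$

Neighboring cells overlap in a gate, and a small neighborhood of $m_i$ meets only $\mathcal C_i$. Choose a *level* $\ell_0$ with $|z_0|\in\mathcal C_{\ell_0}$. Let $\ell_{n+1}$ be the index nearest to $\ell_n$ whose cell contains $|z_{n+1}|$. Then $|z_n|=P\ell_n+O(1)$. As before, put $\varepsilon=\eta\sigma^2/2$.

**The level rarely falls.** Suppose that $\ell_{n+1}<\ell_n=i$ and $n\ge N$. Then $|z_{n+1}|<\min\Gamma_i$. If one of $|z_{n-N+1}|,\dots,|z_n|$ lies outside $\Gamma_i$, the latest such point must lie to its right, since otherwise $\ell_n\le i-1$. So Lemma 6 applies in every case.

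Let $J_n^*$ be the cost of the noise in cycles $n-N,\dots,n$. By Lemma 6 and (13),

$$
(\ell_n-\ell_{n+1})_+\le C\big(1+\sqrt{J_n^*}\big)\mathbf 1_{J_n^*\ge c_-}.
$$

The right side is a stationary, $N$-dependent sequence. Fix $c\in(c_+,c_-)$. By (G1) and the strong law of large numbers, its long-run average is almost surely at most $Ce^{-c/\varepsilon}$.

**The level rises more often.** From a restart point in $\mathcal C_i$, an arbitrarily cheap control leads arbitrarily close to $m_i$ or $m_{i+1}$. There are three cases.

- From a point inside a slope or at its foot, use the zero control.
- From a local maximum, first nudge the iterate onto the slope to its right.
- From inside the cliff, use the zero control. By Lemma 1(c,d), the iterate never passes to the right of its starting point. Either the restart points stay on the cliff and converge to $m_i$, or one of them lands in $(iP,m_i]$, since $R<b$.

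Negative starting points are symmetric. By Lemma 5 and continuity, whenever $|z_n|\in\mathcal C_i$, some control of cost less than $c_+$ therefore leads to a restart point inside a small well around $\pm m_{i+1}$. Padding the control with zeros keeps the iterate there.

By compactness and periodicity, finitely many such controls, with a common length of $N'$ cycles, serve all starting points and still work after a small perturbation. Hence (G2) gives

$$
\mathbb P\big(\ell_{n+N'}\ge\ell_n+1\ \big|\ z_0,\dots,z_n\big)\ge e^{-c_+/\varepsilon}.
$$

**Conclusion.** Divide time into blocks of $N'$ cycles. The net change of level is at least the number of blocks over which it rises, minus the sum of all its falls. The strong law for bounded martingale differences now gives, almost surely,

$$
\liminf_{n\to\infty}\frac{\ell_n}n\ge\frac{e^{-c_+/\varepsilon}}{N'}-Ce^{-c/\varepsilon}.
$$

This is positive for all small $\sigma$, because $c>c_+$. By (13), the displacement within the $n$-th cycle is almost surely $o(n)$. Finally, $f(x)\ge\frac{H-1}P|x|-O(1)$, so $\liminf_kf(v^k)/k>0$ almost surely. ∎
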